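\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\G}{\mathbb G}
\newcommand{\M}{\mathbb M}
\newcommand{\reff}{r_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Oracle Complexity of Stochastic Subspace Methods\\ via the Geometric Mean of Smoothness and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subspace method sees each stochastic gradient through $r$ directional derivatives. We ask how many samples the best such method needs for a given smoothness matrix $\LL$ and a given bound $\Sigma$ on the noise covariance, when each sample is queried once. Let $\G$ be the matrix geometric mean of $\LL$ and $\Sigma$, and let $\Delta_0$ be the initial gap. For small $\epsilon$, a method that probes along one set of directions and steps along another finds an $\epsilon$-stationary point with $\mathcal O\bigl(\Delta_0\epsilon^{-4}[\tr(\G^2)+(\tr\G)^2/r]\bigr)$ samples. Provided that no few eigenvalues of $\G$ dominate, we prove a matching lower bound for all adaptive randomized algorithms. It is tight up to a constant when $\LL$ and $\Sigma$ commute, and up to the squared logarithm of a condition number otherwise. If the noise has bounded fourth moments, the upper bound is attained asymptotically without knowing $\LL$ or $\Sigma$. Under bounded $p$-th moments, we show that randomized subspace normalized SGD is optimal for small $\epsilon$, up to a factor depending on $p$, for every $\LL$ whose effective rank exceeds both $r$ and a constant depending on $p$. All our lower bounds hold in fixed dimension. In particular, $\Omega(\epsilon^{-4})$ full stochastic gradients are necessary already in dimension $120$.
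\end{abstract}

\section{Introduction}
The subject of this paper is the nonconvex problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x),\qquad F(x)=\E_\xi[f(x,\xi)],
\end{equation}
when a sample $\xi$ reveals only $r$ directional derivatives $P^\top\nabla f(x,\xi)$, with $P\in\R^{d\times r}$. Forward-mode differentiation and linear gradient compression both provide information of this kind. Randomized subspace methods draw $P$ from a rotation-invariant law and step along $PP^\top\nabla f(x,\xi)$ \cite{kozak,flynn}.

Omiya, Poirion and Takeda \cite{omiya} introduced a normalized method of this type, RS-NSGD. If the curvature of $F$ is bounded by a matrix $\LL$ and the noise has $p$-th moment at most $\sigma^p$, it finds an $\epsilon$-stationary point with
\begin{equation}\label{eq:source}
\mathcal O_p\Bigl(\frac{\Delta_0\,\sigma^q}{\epsilon^{q+2}}\Bigl(\|\LL\|+\frac{\tr\LL}{r}\Bigr)\Bigr)\ \text{samples},\qquad q=\frac p{p-1}.
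\end{equation}
They compare this with the bound for the full-dimensional method to decide when projection is worthwhile. A comparison of upper bounds leaves the underlying questions open. For a given problem geometry, what is the cost of the best method that uses $r$ directions per sample? Which directions should it use?

\begin{table}[t]
\centering\small
\caption{Sample complexity for small $\epsilon$, in units of $\Delta_0\epsilon^{-(q+2)}$, with $q=2$ for variance and covariance bounds. The number $n$ is at most logarithmic in a condition number, and is replaced by $1$ if $\LL$ and $\Sigma$ commute. Also $m=\lceil 60q\rceil$, and $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $\LL$.}
\label{tab:comparison}
\begin{tabular}{lllll}
\toprule
Result & Noise & Type & Bound & Restriction\\
\midrule
RS-NSGD \cite{omiya} & $p$-th moment & upper & $\sigma^q(\|\LL\|+\tr\LL/r)$ & \\
\cite{arjevani} & variance & lower & $L\sigma^2$ & $\LL=LI_d$, $d\ge\mathrm{poly}(1/\epsilon)$\\
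\midrule
\textbf{Theorem \ref{thm:upper}} & covariance & upper & $\Psi_r(\G)$ & $\LL,\Sigma$ known\\
\textbf{Theorem \ref{thm:lower}} & covariance & lower & $\Psi_r(\G)/n^2$ & condition \eqref{eq:spread}\\
\textbf{Theorem \ref{thm:adaptive}} & covariance & upper & $\Psi_r(\G)$ & $\LL,\Sigma$ unknown; fourth moments\\
\textbf{Theorem \ref{thm:heavy}} & $p$-th moment & lower & $\sigma^q(\lambda_m+\sum_{i\ge m}\lambda_i/r)$ & $d\ge m$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{New subspace method.}
Suppose that the noise covariance is at most $\Sigma$. Our answer is expressed through
\begin{equation}\label{eq:psi}
\G=\LL\#\Sigma,\qquad \Psi_r(\G)=\tr(\G^2)+\frac{(\tr\G)^2}{r},
\end{equation}
where $\#$ denotes the matrix geometric mean. For $r=1$ and $p=2$, the bound \eqref{eq:source} is governed by the geometric mean of the traces of $\LL$ and $\Sigma$. Ours is governed by the trace of their geometric mean, which is never larger and can be smaller by any factor. The method that attains it does not, in general, estimate the gradient without bias. Its mean step has a component orthogonal to the gradient, which costs nothing to first order and keeps the noise away from directions of high curvature.

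\paragraph{New lower bounds in fixed dimension.}
Fixing $\LL$ and $\Sigma$ also fixes $d$. To our knowledge, all earlier lower bounds of order $\epsilon^{-4}$ for \eqref{eq:problem} use a dimension that grows as $\epsilon\to0$ \cite{arjevani,xia}, so they do not give the rate for any one pair $(\LL,\Sigma)$. We construct a hard stochastic problem in constant dimension. We then show that the costs of orthogonal copies add up under directional queries.

Table \ref{tab:comparison} compares the bounds. Our contributions, all for sufficiently small $\epsilon$, are the following.
\begin{itemize}
\item \textbf{The complexity for a given pair $(\LL,\Sigma)$.}
A budget of $\mathcal O(\Delta_0\Psi_r(\G)\epsilon^{-4})$ samples suffices. Under the effective-rank condition \eqref{eq:spread}, this is optimal up to an absolute constant for commuting matrices, and up to a squared logarithm of a condition number in general. The case $r=d$ covers full stochastic gradients.
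\item \textbf{The directions can be learned.}
If the noise has bounded fourth moments, a single algorithm attains this bound for all $(\LL,\Sigma,\Delta_0)$ without knowing them. This result is asymptotic.
\item \textbf{Heavy tails.}
The bound \eqref{eq:source} is optimal, up to a factor depending on $p$, for every $\LL$ of effective rank at least $\max\{r,2\lceil60q\rceil\}$. For anisotropic heavy-tailed noise and $r=1$, a weighted geometric mean gives the complexity up to logarithmic factors, again under an effective-rank condition.
\end{itemize}
Appendix \ref{app:related} discusses related work and the origin of the tools we use.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\reff(S)=\tr S/\|S\|$ for the effective rank. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants $c_p,C_p$ depend only on $p$.

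\section{Preliminaries}
\subsection{Oracle Complexity}
In each round an algorithm chooses $x\in\R^d$ and $P\in\R^{d\times r}$ as measurable functions of its random seed and all earlier answers. A fresh sample $\xi$ is then drawn, and the algorithm receives $P^\top\nabla f(x,\xi)$. After $N$ rounds it outputs any point $\hat x$. This uses $N$ samples, which is $rN$ oracle calls in the accounting of \cite{omiya}. Minibatches, momentum and data-dependent subspaces are all allowed. Querying the same sample twice is not.

For a class of instances, $N_r(\epsilon)$ is the least $N$ for which some algorithm achieves $\Pp(\|\nabla F(\hat x)\|\le\epsilon)\ge1/2$ on every instance. The algorithm may depend on all parameters of the class.

\subsection{Properties of the Matrix Geometric Mean}
Let $\LL,\Sigma\succ0$ and $S=\Sigma^{-1/2}\LL\Sigma^{-1/2}$. The weighted geometric mean is $\G_\theta=\Sigma^{1/2}S^\theta\Sigma^{1/2}$, and $\G=\LL\#\Sigma=\G_{1/2}$; see \cite[Chapter 4]{bhatia}. Multiplying out gives
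\begin{equation}\label{eq:riccati}
\G\LL^{-1}\G=\Sigma .
\end{equation}
For $h\in2^{\mathbb Z}$, let $\Pi_h$ be the spectral projection of $S$ for the \emph{band} $[h,2h)$, and put $\Sigma_h=\Sigma^{1/2}\Pi_h\Sigma^{1/2}$. Then
\begin{equation}\label{eq:bands}
\sum_hh^\theta\Sigma_h\preceq\G_\theta\preceq2^\theta\sum_hh^\theta\Sigma_h\qquad(0\le\theta\le1),
\end{equation}
where $\G_0=\Sigma$ and $\G_1=\LL$. We write $n$ for the number of bands with $\Pi_h\ne0$. Thus $n\le2+\log_2(\|S\|\|S^{-1}\|)$.

\subsection{Problem Setting and Assumptions}
The next two assumptions are in force throughout.
\begin{assumption}[Initial gap and matrix smoothness]\label{ass:smooth}
$F$ is continuously differentiable, $F(x_0)-\inf F\le\Delta_0$, and for all $x,v\in\R^d$,
\[
|F(x+v)-F(x)-\langle\nabla F(x),v\rangle|\le\tfrac12v^\top\LL v .
\]
\end{assumption}
It follows that $\nabla F$ is $\|\LL\|$-Lipschitz, so our hard instances satisfy the smoothness assumption of \cite{omiya}. The upper bounds in Theorems \ref{thm:upper} and \ref{thm:weighted} use only the upper inequality.

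\begin{assumption}[Unbiasedness]
The noise $\nu(x,\xi)=\nabla f(x,\xi)-\nabla F(x)$ has mean zero for every $x$.
\end{assumption}

Each theorem uses one of two noise models.
\begin{assumption}[Bounded covariance]\label{ass:cov}
$\E[\nu(x,\xi)\nu(x,\xi)^\top]\preceq\Sigma$ for every $x$.
\end{assumption}
\begin{assumption}[Matrix $p$-BCM]\label{ass:pbcm}
For some $p\in(1,2]$, $\E\|\Sigma^{-1/2}\nu(x,\xi)\|^p\le1$ for every $x$.
\end{assumption}
For $\Sigma=\sigma^2I_d$, Assumption \ref{ass:pbcm} is the bounded central moment ($p$-BCM) condition of \cite{omiya}. For $p=2$ it is stronger than Assumption \ref{ass:cov} with the same $\Sigma$.

\section{Geometric-Mean Subspace SGD}
Put $A=\LL^{-1}\G$. This is a product of positive definite matrices, so its eigenvalues are positive. Hence
\begin{equation}\label{eq:lyap}
Q=2\int_0^\infty e^{-sA}e^{-sA^\top}ds\succ0\qquad\text{solves}\qquad AQ+QA^\top=2I_d .
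\end{equation}
Algorithm \ref{alg:gm} probes along Gaussian directions $u$ with covariance proportional to $Q$, and steps along $Au$.

\begin{algorithm}[h]
\caption{Geometric-Mean Subspace SGD (GM-SGD)}\label{alg:gm}
\begin{algorithmic}[1]
\REQUIRE $x_0$, stepsize $\bar\eta$, subspace dimension $r$, budget $N$, matrices $A,Q$
\FOR{$k=0,\dots,N-1$}
\STATE Draw $P_k\in\R^{d\times r}$ with independent $\mathcal N(0,Q/r)$ columns, and query $u_k=P_k^\top\nabla f(x_k,\xi_k)$.
\STATE $x_{k+1}\gets x_k-\bar\eta AP_ku_k$
\ENDFOR
\RETURN $\hat x$ drawn uniformly from $x_0,\dots,x_{N-1}$
\end{algorithmic}
\end{algorithm}

The mean step is $-\bar\eta AQ\nabla F(x_k)$, and by \eqref{eq:lyap} the matrix $AQ$ is the identity plus a skew-symmetric matrix. If $\Sigma$ is a multiple of $\LL$, then $A$ and $Q$ are scalar, and GM-SGD is randomized subspace SGD (RS-SGD) with a Gaussian sketch.

\section{Complexity under Bounded Covariance}
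The upper bounds of this section are proved in Appendix \ref{app:upper}, and the lower bound in Appendices \ref{app:maze} and \ref{app:lower}.

\subsection{Upper Bound}
The geometric mean enters through the following computation.
\begin{proposition}\label{prop:moment}
Let $P$ be distributed as in Algorithm \ref{alg:gm}, and let $H=\E[PP^\top A^\top\LL APP^\top]$. Then $\tr(H\Sigma)\le2\Psi_r(\G)$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:cov}, GM-SGD with $\bar\eta=\min\{\|H\|^{-1},\sqrt{\Delta_0/(N\Psi_r(\G))}\}$ satisfies
\[
\E\|\nabla F(\hat x)\|^2\le4\sqrt{\frac{\Delta_0\Psi_r(\G)}N}+\frac{2\Delta_0\|H\|}N .
\]
Consequently $N_r(\epsilon)\le C\Delta_0\Psi_r(\G)\epsilon^{-4}$ for all sufficiently small $\epsilon$.
\end{theorem}

With $A=Q=I_d$, the same proof gives the coefficient $\tr(\LL\Sigma)+\tr\LL\tr\Sigma/r$ for RS-SGD. Our coefficient is never larger. Indeed, \eqref{eq:riccati} shows that $\G=\LL^{1/2}O\Sigma^{1/2}$ with $O$ orthogonal. The Cauchy--Schwarz inequality then gives $\tr(\G^2)\le\tr(\LL\Sigma)$ and $(\tr\G)^2\le\tr\LL\tr\Sigma$.

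\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Fix $d$, $1\le r\le d$, $\Delta_0>0$ and $\LL,\Sigma\succ0$ such that
\begin{equation}\label{eq:spread}
\Psi_r(\G)\ge10^6\,n^2\|\G\|^2 .
\end{equation}
Under Assumption \ref{ass:cov}, for all sufficiently small $\epsilon$,
\[
N_r(\epsilon)\ge\frac c{n^2}\cdot\frac{\Delta_0\Psi_r(\G)}{\epsilon^4}.
\]
If $\LL\Sigma=\Sigma\LL$, the factor $n^{-2}$ in this bound can be omitted, and therefore
\[
N_r(\epsilon)=\Theta\Bigl(\frac{\Delta_0}{\epsilon^4}\Bigl(\tr(\G^2)+\frac{(\tr\G)^2}r\Bigr)\Bigr)
\]
with absolute constants. The hard instances have additive noise $\nu\sim\mathcal N(0,\Sigma)$.
\end{theorem}

For $r=1$, condition \eqref{eq:spread} holds once $\reff(\G)\ge10^3n$. It holds for every $r$ once $\reff(\G^2)\ge10^6n^2$. It excludes problems that are essentially very low-dimensional, where faster methods are known for exact oracles \cite{vavasis,bubeck,hollender}.

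The main difficulty in the proof is geometric. A hard function has a long hidden descent path. If the function drops by $T$ along the path, smoothness forces the surrounding valley to have width about $\sqrt T$. In fixed dimension an algorithm could follow such a valley in long steps, guided by large gradients that the noise does not hide. We split the drop among nested terraces. The walls of each terrace are visible, but they carry no information about the position of the smaller terraces inside it.

\subsection{Unknown Smoothness and Noise}
Theorem \ref{thm:lower} applies to algorithms that know $\LL$ and $\Sigma$. To leading order, this knowledge is not needed.

\begin{theorem}\label{thm:adaptive}
There is an algorithm, depending only on $x_0,d,r,N$, with the following property. For all $\LL,\Sigma\succ0$ and $\Delta_0,\kappa>0$ there is $N_0=N_0(\LL,\Sigma,\Delta_0,\kappa,r)$ such that, for $N\ge N_0$,
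\[
\E\|\nabla F(\hat x)\|^2\le24\sqrt{\Delta_0\Psi_r(\G)/N}
\]
on every instance that satisfies Assumption \ref{ass:cov} and $\sup_x\E\|\nu(x,\xi)\|^4\le\kappa$.
\end{theorem}
The algorithm searches online over a growing list of sketch distributions. We do not give a useful bound on $N_0$.

\section{Complexity under Heavy-Tailed Noise}
Let $q=p/(p-1)$ and $m=\lceil60q\rceil$. The proofs are in Appendices \ref{app:lower} and \ref{app:weighted}.

\subsection{Optimality of RS-NSGD}
\begin{theorem}\label{thm:heavy}
Let $d\ge m$ and $1\le r\le d$, and let $\LL$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Under Assumption \ref{ass:pbcm} with $\Sigma=\sigma^2I_d$, for all $\epsilon\le c_p\min\{\sigma,\sqrt{\lambda_d\Delta_0}\}$,
\[
N_r(\epsilon)\ge c_p\,\frac{\Delta_0\sigma^q}{\epsilon^{q+2}}\Bigl(\lambda_m+\frac1r\sum_{i\ge m}\lambda_i\Bigr).
\]
\end{theorem}
This is the upper bound \eqref{eq:source} from \cite[Theorem 5.4]{omiya} with the $m-1$ largest eigenvalues removed. The two agree up to a factor depending on $p$ whenever $\reff(\LL)\ge\max\{2m,r\}$. For each such $\LL$, neither knowing its eigenvectors nor choosing the subspaces adaptively improves on Haar subspaces.

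Taking $\LL=LI_d$ gives, for every fixed $d\ge m$, every $r\le d$ and $\epsilon$ as in the theorem,
\[
N_r(\epsilon)=\Theta_p\Bigl(\frac dr\cdot\frac{\Delta_0L}{\epsilon^2}\Bigl(\frac\sigma\epsilon\Bigr)^{\frac p{p-1}}\Bigr).
\]
With $p=2$ and $r=d=120$, this shows that the $\epsilon^{-4}$ rate of SGD cannot be improved in dimension $120$.

\subsection{Anisotropic Noise}
For general $\Sigma$, the tail index sets the weight of the geometric mean. Define
\[
\theta=\frac2{q+2}=\frac{2(p-1)}{3p-2},\qquad \M=(\G_\theta)^{1/\theta},\qquad \Lambda=n(1+\log_2d).
\]
If $\LL$ and $\Sigma$ commute, then $\M=\LL\Sigma^{q/2}$. In particular $\M=\sigma^q\LL$ in the setting of \cite{omiya}.

\begin{theorem}\label{thm:weighted}
Under Assumption \ref{ass:pbcm}, for all sufficiently small $\epsilon$,
\[
N_1(\epsilon)\le C_p\Lambda^{q+2}\,\frac{\Delta_0\tr\M}{\epsilon^{q+2}} .
\]
If $\reff(\M)\ge2m\Lambda$, then also $N_1(\epsilon)\ge c_p\Lambda^{-(q+2)}\Delta_0\tr\M/\epsilon^{q+2}$.
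\end{theorem}

\section{Examples}
\paragraph{Power-law curvature.}
Let $\LL=\diag(i^{-3/2})_{i\le d}$, $\Sigma=I_d/d$ and $r=1$, under Assumption \ref{ass:cov}. The guarantees for RS-SGD and RS-NSGD are of order $\Delta_0\epsilon^{-4}$. Here $\Psi_1(\G)=\Theta(d^{-1/2})$, $\reff(\G)=\Theta(d^{1/4})$ and $n=\mathcal O(\log d)$. So for large $d$ and small $\epsilon$, the true complexity is $\Theta(\Delta_0d^{-1/2}\epsilon^{-4})$.

\paragraph{Misaligned curvature and noise.}
Let $v,w\in\R^2$ be unit vectors at angle $\pi/4$ and let $0<a\le1$. Take $\LL=(vv^\top+aI_2)\otimes I_k$, $\Sigma=(ww^\top+aI_2)\otimes I_k$ and $r=d=2k$. For $2\times2$ matrices with a common determinant $D$, one has $X\#Y=(X+Y)\sqrt{D/\det(X+Y)}$. Hence $\Psi_d(\G)=\Theta(ak)$. Since $n\le2$, the complexity is $\Theta(\Delta_0ak\epsilon^{-4})$ for large $k$ and small $\epsilon$.

The noise coefficient of SGD is $\tr(\LL\Sigma)\ge k/2$, and by Jensen's inequality no unbiased linear sketch reduces it. The skew-symmetric part of $AQ$ therefore improves the guarantee by a factor of order $1/a$, even with full gradients.

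\section{Conclusion}
Under the stated effective-rank conditions, the geometric mean of curvature and noise determines the leading-order cost of optimization with directional derivatives, up to constant or logarithmic factors. Isotropic subspaces are optimal when only the norm of the noise is constrained. When the covariance is constrained, other directions can give much better guarantees.

We do not know whether the factor $n^2$ in Theorem \ref{thm:lower} is needed for noncommuting matrices, or whether the dimension threshold must grow as $p\to1$. The constants in our lower bounds are extremely small and have not been optimized. An efficient, nonasymptotic version of Theorem \ref{thm:adaptive} also remains open.

\appendix
\section{Related Work}\label{app:related}
\subsection{Choosing the Sketch}
Trace-dependent guarantees for isotropic sketches appear in \cite{flynn,omiya}. Safaryan et al.\ \cite{safaryan} use the smoothness matrix in both compression and decompression, so their probe and step directions already differ. Li et al.\ \cite{li} and Bakong et al.\ \cite{bakong} find low-rank gradient sketches of minimal mean squared error under an isotropy or unbiasedness constraint. These works optimize within a family of estimators, whereas Theorem \ref{thm:lower} concerns all algorithms. Skew-symmetric drifts are known to accelerate diffusions \cite{lelievre}. In quantum information, the trace of a geometric mean is known as the Matsumoto fidelity \cite{matsumoto}.

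Learning a preconditioner online from observed progress is studied in \cite{gao}. Theorem \ref{thm:adaptive} combines this idea with the unbiased estimate of a function difference at a random point of the step, as used in \cite{cutkosky}.

\subsection{Lower Bounds}
The exponents $4$ and $q+2$ for stochastic gradients are due to \cite{arjevani,zhang}, in dimension polynomial in $1/\epsilon$. Xia and Yuan \cite{xia} prove an $\Omega(d\epsilon^{-4})$ bound for function values when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. Their model allows sample reuse, which ours does not. Peng et al.\ \cite{peng} prove a trace-dependent randomized bound for exact values and gradient projections, in a dimension at least as large as the bound itself. Logarithmic dimension suffices for zeroth-order problems restricted to a ball \cite{zhangball} and for exact gradient and Hessian oracles \cite{wu}.

Hiding a descent path in fixed dimension goes back to \cite{vavasis,bubeck,hollender}, for exact oracles. We take Bernoulli hiding from \cite{arjevani,zhang}, and apply it level by level as in randomized multilevel estimators \cite{rhee}. Dividing the information in a linear measurement among blocks is an Assouad-type argument, as in \cite{duchi}.

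\section{Missing Proofs for the Upper Bounds}\label{app:upper}
We abbreviate $\Psi=\Psi_r(\G)$, and write $\E_k$ for expectation given the history before iteration $k$.

\begin{proof}[Proof of Proposition \ref{prop:moment}]
By \eqref{eq:riccati}, $A^\top\LL A=\G A=\Sigma$. For $u\sim\mathcal N(0,Q)$ we have $\E[uu^\top\Sigma uu^\top]=2Q\Sigma Q+\tr(\Sigma Q)Q$. Summing over pairs of columns of $P$ gives
\[
H=\Bigl(1+\frac1r\Bigr)Q\Sigma Q+\frac{\tr(\Sigma Q)}rQ .
\]
The matrix $Z=\G^{1/2}AQ\G^{1/2}$ is similar to $\G AQ=\Sigma Q$. By \eqref{eq:lyap}, $Z=\G+Y$ with $Y$ skew-symmetric. Therefore
\[
\tr(\Sigma Q)=\tr\G,\qquad \tr\bigl((\Sigma Q)^2\bigr)=\tr(\G^2)-\tr(Y^\top Y)\le\tr(\G^2).
\]
Hence $\tr(H\Sigma)\le(1+1/r)\tr(\G^2)+(\tr\G)^2/r\le2\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:lyap}, $\langle v,AQv\rangle=\|v\|^2$ for all $v$. Smoothness and Proposition \ref{prop:moment} give
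\[
\E_kF(x_{k+1})\le F(x_k)-\bar\eta\|\nabla F(x_k)\|^2+\frac{\bar\eta^2}2\bigl(\|H\|\,\|\nabla F(x_k)\|^2+2\Psi\bigr).
\]
Since $\bar\eta\|H\|\le1$, summing over $k$ yields $\E\|\nabla F(\hat x)\|^2\le2\Delta_0/(\bar\eta N)+2\bar\eta\Psi$. Substituting $\bar\eta$ proves the first claim. Markov's inequality gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
We use two known facts. First, projected online gradient descent on the simplex with adaptive stepsizes has regret at most $2(\sum_k\|\hat\ell_k\|^2)^{1/2}$ for arbitrary linear losses $\hat\ell_k$ \cite[Chapter 4]{orabona}. Second, nonnegative adapted variables satisfy $\E(\sum_kX_k)^{1/2}\le2\,\E(\sum_k\E_kX_k)^{1/2}$ \cite[Theorem 20.1]{burkholder}.

\paragraph{Step 1: the algorithm.}
Fix a sequence $(A_a,Q_a)_{a\ge1}$ that is dense among pairs of a $d\times d$ matrix and a positive definite matrix, with $\|A_a\|,\|Q_a\|\le a$. Put
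\[
K=\lceil\log N\rceil,\qquad b=\lfloor N^{1/4}\rfloor,\qquad T=\lfloor N/(3b)\rfloor,\qquad \eta=\sqrt{b/T}=\Theta(N^{-1/4}).
\]
An \emph{$a$-step} at $x$ is $v=-\frac\eta b\sum_{l=1}^bA_aP_lP_l^\top\nabla f(x,\xi_l)$, where the $P_l$ have independent $\mathcal N(0,Q_a/r)$ columns.

At iteration $k<T$ the online learner holds a distribution $\pi_k$ on $\{1,\dots,K\}$. Draw $a\sim\pi_k$ and set $x_{k+1}=x_k+v$ for an $a$-step $v$. Independently, draw $a'$ uniformly, an $a'$-step $v'$ at $x_k$, and $U$ uniform on $[0,1]$. Average $b$ fresh values of $\langle v',\nabla f(x_k+Uv',\xi)\rangle$. Give the learner the vector $\hat\ell_k$ whose entry $a'$ is $K$ times this average and whose other entries are zero.

Each iteration uses $3b$ samples. The output $\hat x$ is uniform on $x_0,\dots,x_{T-1}$. By the fundamental theorem of calculus, $\E_k\hat\ell_k=\ell_k$, where $\ell_k(a)$ is the conditional mean of $F(x_k+v)-F(x_k)$ for an $a$-step $v$.

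\paragraph{Step 2: a good index.}
Let $\alpha=\sqrt{\Delta_0/\Psi}$, $g_k=\|\nabla F(x_k)\|$ and $S=\eta\sum_{k<T}g_k^2$. By density and Proposition \ref{prop:moment}, there is an index $a_*$ with $(A_{a_*},Q_{a_*})$ so close to $(\alpha A,Q)$ that two properties hold. The symmetric part of $A_{a_*}Q_{a_*}$ is at least $\frac34\alpha I_d$, and the corresponding matrix $H_*$ has $\tr(H_*\Sigma)\le3\alpha^2\Psi=3\Delta_0$. This index depends only on $(\LL,\Sigma,\Delta_0,r)$. For large $N$ we have $a_*\le K$ and
\[
\ell_k(a_*)\le-\tfrac34\alpha\eta g_k^2+\frac{\eta^2}2\Bigl(\|H_*\|g_k^2+\frac{3\Delta_0}b\Bigr)\le-\frac{\alpha\eta}2g_k^2+\frac{3\Delta_0}{2T}.
\]
Also $\E\sum_k\langle\pi_k,\ell_k\rangle=\E F(x_T)-F(x_0)\ge-\Delta_0$. The regret bound therefore gives
\begin{equation}\label{eq:regret}
\frac\alpha2\,\E S\le\frac52\Delta_0+2\,\E\Bigl(\sum_k\|\hat\ell_k\|^2\Bigr)^{1/2}.
\end{equation}

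\paragraph{Step 3: the regret is negligible.}
Let $\lesssim$ hide fixed powers of $K$ and constants depending on $(\LL,\Sigma,\Delta_0,\kappa,r)$. The noise in a step is an average of $b$ independent centered vectors. So every step at $x_k$ satisfies $\E_k\|v\|^4\lesssim\eta^4(g_k^4+b^{-2})$. Since $\nabla F$ is Lipschitz, it follows that $\E S<\infty$ and
\[
\E_k\|\hat\ell_k\|^2\lesssim\eta^2(g_k^4+b^{-2}),\qquad
\E_k|F(x_{k+1})-F(x_k)|\lesssim\eta g_k^2+\frac{\eta g_k}{\sqrt b}+\frac{\eta^2}b .
\]
The right side of the second estimate sums to at most $S+\sqrt{S/\eta}+1$. Together with $g_k^2\le2\|\LL\|(F(x_k)-\inf F)$, this gives $\E\max_kg_k^2\lesssim\eta^{-1/2}(1+\E S)$. The second known fact and the Cauchy--Schwarz inequality now yield
\[
\E\Bigl(\sum_k\|\hat\ell_k\|^2\Bigr)^{1/2}\lesssim\E\Bigl(\eta S\max_kg_k^2+\frac1b\Bigr)^{1/2}\lesssim N^{-1/16}(1+\E S).
\]
As $K$ is logarithmic in $N$, the last term of \eqref{eq:regret} is at most $\frac\alpha4\E S+\frac12\Delta_0$ for $N\ge N_0$. Hence $\E S\le12\Delta_0/\alpha=12\sqrt{\Delta_0\Psi}$. Finally, $\E\|\nabla F(\hat x)\|^2=\E S/\sqrt{bT}$, and $bT\ge N/4$ for large $N$.
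\end{proof}

\section{A Hard Function in Fixed Dimension}\label{app:maze}
Fix $p\in(1,2]$, $q=p/(p-1)\ge2$, $m=\lceil60q\rceil$ and a real number $T\ge1$. We construct a random function $\phi$ of $x=(t,y)\in\R\times\R^{m-1}$, and call the coordinate $t$ \emph{time}. The scales $s_j=\exp(100(9/8)^j)$, $j\ge0$, satisfy, for $j\ge1$,
\begin{equation}\label{eq:scales}
s_j\ge e^{12}s_{j-1},\qquad 2s_{j+3}\le s_{j-1}^2,\qquad 3s_{j-1}/s_j\le s_{j-1}^{-1/10}.
\end{equation}

\subsection{Construction}
\paragraph{Wells.}
Let $\beta(s)$ equal $1$ for $s\le0$, $\cos^2(\pi s/2)$ for $0\le s\le1$, and $0$ for $s\ge1$. For $a\ge0$ put
\[
\beta_{o,a,w}(y)=\beta\bigl((\|y-o\|-a)/w\bigr).
\]
A \emph{well} is a term $D(t)\beta_{o(t),a(t),w}(y)$. It has depth $D$, center $o$, width $w$, and a flat part $\{\|y-o\|\le a\}$.

\paragraph{The tree of rooms.}
A \emph{room} of level $j\ge1$ occupies a time interval of length $R_j$ and has $b_j$ children of level $j-1$. Rooms of level $1$ are \emph{leaves}, with $b_1=0$ and $R_1=5s_2$. For $j\ge2$, let $b_j$ be the largest integer with
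\[
R_j:=5s_{j+1}+b_j(s_{j+1}+R_{j-1})\le s_{j+3}.
\]
Then $R_j\ge s_{j+3}/2$. A room of level $j$ contains $k_j=b_2\cdots b_j\le s_{j+3}$ leaves, with $k_1=1$.

Let $J\ge2$ be the least level with $k_J\ge T$. The root has level $J$. For the root we lower $b_J$ to $\lceil T/k_{J-1}\rceil$ and shorten $R=R_J$ accordingly, so that $T\le k_J\le2T$. Since $R_j\le b_j(R_{j-1}+6s_{j+1})$ and $\sum_js_{j+1}/s_{j+2}<\infty$,
\begin{equation}\label{eq:length}
R\le k_JR_1\prod_{j=2}^J\Bigl(1+\frac{6s_{j+1}}{R_{j-1}}\Bigr)\le CT .
\end{equation}

\paragraph{The function of a room.}
Consider a room of level $j$ with start time $t_0$ and center $o$. It has \emph{secrets} $z_1,\dots,z_{b_j+1}$, each uniform on the sphere of radius $s_{j+1}$ in $\R^{m-1}$. All secrets of all rooms are independent. The \emph{exit} of the room is $e=o+z_{b_j+1}$.

Put $E(t)=s_{j-1}^2+2(t-t_0)$, and let $E^+$ be the corresponding function of the parent. The root has $t_0=0$, $o=0$ and $E^+(t)=s_J^2+2t$. By \eqref{eq:scales}, $E\in[s_{j-1}^2,2s_{j-1}^2]$ and $E^+\in[s_j^2,2s_j^2]$ on the room's interval. On that interval, the function of the room is
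\[
\Phi_{\rm room}=(E^+-\chi E)\,O+\chi\,I,
\]
where $\chi$, the outer profile $O$ and the inner function $I$ are defined in the following phases. Each of phases 1, 2, 4 and 5, and each move in phase 3, occupies an interval $[t',t'+s_{j+1}]$. On such an interval, $\alpha=1-\beta((t-t')/s_{j+1})$ rises from $0$ to $1$. In phases 2--4, $\chi=1$.
\begin{enumerate}
\item \emph{Open.} $\chi=\alpha$, $O=\beta_{o,0,s_j}$ and $I=E\beta_{o,0,s_{j-1}}$.
\item \emph{Widen.} $O=\beta_{o,2\alpha s_{j+1},s_j}$ and $I=E\beta_{o,0,s_{j-1}}$.
\item \emph{Tour.} $O=\beta_{o,2s_{j+1},s_j}$. For $i=1,\dots,b_j+1$ there is a \emph{move}, during which
\[
I=E\beta_{(1-\alpha)o'+\alpha(o+z_i),\,0,\,s_{j-1}} .
\]
Here $o'=o$ if $i=1$, and otherwise $o'$ is the exit of child $i-1$. If $i\le b_j$, the move is followed by child $i$, whose center is $o+z_i$. On the child's interval, $I$ is the function of the child.
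\item \emph{Refill.} $O=(1-\alpha)\beta_{o,2s_{j+1},s_j}+\alpha\beta_{e,0,s_j}$ and $I=E\beta_{e,0,s_{j-1}}$.
\item \emph{Close.} $\chi=1-\alpha$, $O=\beta_{e,0,s_j}$ and $I=E\beta_{e,0,s_{j-1}}$.
\end{enumerate}
Thus a room starts as the well $E^+\beta_{o,0,s_j}$ and ends as the well $E^+\beta_{e,0,s_j}$. The well with profile $\beta_{o,2s_{j+1},s_j}$ in phases 3 and 4 is the \emph{terrace} of the room. In phase 3 its depth $E^+-E$ is constant. All time intervals and all depths are deterministic.

\paragraph{The hard function.}
Let $e_*$ be the exit of the root. Extend the root's $E^+$ to a function $E_*$ on $\R$ with $E_*'(t)=2(1-\mathrm{dist}(t,[0,R]))_+$. Let $\Phi$ be the function of the root for $0\le t\le R$, let $\Phi=E_*\beta_{0,0,s_J}$ for $t\le0$, and let $\Phi=E_*\beta_{e_*,0,s_J}$ for $t\ge R$. Put $\psi(t)=E_*(t)-t$ for $t\le0$ and $\psi(t)=s_J^2+t$ for $t\ge0$. Define
\[
\phi(t,y)=\psi(t)+\delta\sqrt{1+\|y\|^2}-\Phi(t,y),
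\]
where $\delta\in(0,1/2]$ is an absolute constant fixed in Step 4 below. Write $\Phi=\sum_{j=0}^J\Phi^{(j)}$, where $\Phi^{(j)}$ collects the wells of width $s_j$. At any time there are at most two wells of each width.

\subsection{Geometry}
\begin{lemma}\label{lem:geometry}
There is an absolute constant $C_0\ge1$ such that, for all values of the secrets:
\begin{enumerate}
\item[(a)] each $\Phi^{(j)}$ has a Lipschitz gradient, and $\|\nabla\Phi^{(j)}\|\le C_0s_j$;
\item[(b)] $\nabla\phi$ is $C_0$-Lipschitz, and $\phi(0)-\inf\phi\le C_0T$;
\item[(c)] $\|\nabla\phi(t,y)\|\ge1/C_0$ whenever $\|y-e_*\|>s_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: nesting.}
By induction on $j$, the function of a level-$j$ room lies in $[0,E^+]$ and vanishes for $\|y-o\|\ge3s_{j+1}$. Its inner function, and the profile $\beta_{e,0,s_j}$, are supported within distance $s_{j+1}+3s_j<2s_{j+1}$ of $o$. They therefore lie inside the flat part of its terrace.

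At a time $t\in[0,R]$, call the lowest-level room whose interval contains $t$ the \emph{active} room. Then $\Phi$ is the sum of at most three wells of the active room and the terraces of its ancestors. These terraces do not vary with time, and the sets on which they are not locally constant are disjoint.

\textbf{Step 2: smoothness.}
Every well of width $w$ satisfies, almost everywhere in $t$,
\[
0\le D\le3w^2,\quad |D'|\le Cw,\quad |D''|\le C,\quad \|\dot o\|+|\dot a|\le5,\quad \|\ddot o\|+|\ddot a|\le C/w .
\]
Indeed, each phase or move lasts longer than the widths involved, and a move has length at most $3s_{j+1}$. At the junctions between phases, $\alpha'=0$. So the parameters of each well are $C^1$ in $t$, and wells appear and disappear with $D=D'=0$.

Where $s=(\|y-o\|-a)/w$ lies in $(0,1)$, we have $|\beta'(s)|\le5s$ and $\|y-o\|\ge sw$. This controls the curvature of $\|y-o\|$. The chain rule now bounds the gradient of a well by $Cw$ and its Hessian by $C$ almost everywhere, which proves (a). By Step 1, at most four wells have a nonzero Hessian at any point. Hence $\nabla\phi$ is $C$-Lipschitz.

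\textbf{Step 3: the gap.}
We have $\phi(0)=\delta$ and $\phi\ge\delta+\psi-E_*\ge\delta-R-1$. Now apply \eqref{eq:length}.

\textbf{Step 4: times in $[0,R]$.}
We bound $\|\nabla(t-\Phi)\|$ from below. By continuity we may ignore the junction times. Let the active room have level $j$ and center $o$. If $\|y-o\|>3s_{j+1}$, then $\partial_t\Phi=0$ and the norm is at least $1$.

Otherwise the ancestors' terraces are locally constant. So $\nabla\Phi$ is the gradient of the active room's function, which we write as a sum of wells $\sum_iD_i\beta_i$. Put
\[
g=\|\nabla_y\Phi(t,y)\|,\qquad \Theta=\sum_iD_i'\beta_i .
\]
By Step 1, the profiles $\beta_i$ that have nonzero gradient at $y$ share a center. Their gradients point the same way, so $g=\sum_iD_i\|\nabla_y\beta_i\|$. The speed bound in Step 2 then gives $|\partial_t\Phi-\Theta|\le5g$. Since $|D_i'|$ is at most $C$ times the width, $\Theta$ is $C$-Lipschitz in $y$.

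Call the outer well the \emph{anchor} in phases 1 and 5, and the inner well the anchor in phases 2--4. The anchor has $a=0$, some width $w$, and depth at least $w^2/2$. It has two properties.
\begin{itemize}
\item At its center all $\beta_i$ equal $1$, so $\Theta=(E^+)'=2$.
\item At distance at least $w$ from its center, $\Theta\le0$. Indeed, $\Theta=0$ there except in phase 4, where $\Theta=(E^+-E)\alpha'(\beta_{e,0,s_j}-\beta_{o,2s_{j+1},s_j})\le0$.
\end{itemize}
At distance $\varrho\le w$ from its center, the anchor's contribution to $g$ is at least $\frac{\pi w}4\sin(\pi\varrho/w)\ge\min\{\varrho,w-\varrho\}$. So $y$ is within distance $g$ of a point where $\Theta=2$ or $\Theta\le0$. It follows that $|1-\partial_t\Phi|\ge1-C_1g$ for an absolute constant $C_1$.

Hence $\|\nabla(t-\Phi)\|\ge1/(1+C_1)$. Choosing $\delta=1/(2+2C_1)$ gives $\|\nabla\phi\|\ge\delta$ for $0\le t\le R$.

\textbf{Step 5: other times.}
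Let $t\le0$. If $\|y\|\ge1$, both terms of $\nabla_y\phi$ point outward, so $\|\nabla_y\phi\|\ge\delta/\sqrt2$. If $\|y\|\le1$, then $\partial_t\phi=-1+E_*'(1-\beta_{0,0,s_J})\le-1/2$. Finally, if $t\ge R$ and $\|y-e_*\|>s_J$, then $\partial_t\phi=1$. This proves (c).
\end{proof}

\subsection{Information}
We say that a point $x$ \emph{solves} $\phi$ if $\|\nabla\phi(x)\|<1/C_0$.

\begin{lemma}\label{lem:information}
Consider a randomized procedure with finitely many rounds. In each round it chooses, from its seed and past observations, a point $x$, a weight $\omega\ge0$ and a Markov kernel $\mathsf K$ such that
\begin{equation}\label{eq:channel}
\KL\bigl(\mathsf K(a')\,\|\,\mathsf K(a)\bigr)\le\omega\sum_{j=0}^Js_j^{3q}\|a_j-a_j'\|^2\qquad\text{for all }a,a'\in(\R^m)^{J+1}.
\end{equation}
It then observes a draw from $\mathsf K(a)$ with $a_j=\nabla\Phi^{(j)}(x)$. Let $\Omega$ be the sum of all its weights and $\hat x$ its output. Then
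\[
\Pp(\hat x\text{ solves }\phi)\le\frac1{10}+\frac{C_p\,\E\Omega}T .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: reduction to one leaf.}
Let $K>0$ be a constant chosen in Step 4. For this proof, take the interval of the root to be all of $\R$. Call a room of level $j$ \emph{heavy} if the queries whose time lies in its interval have total weight greater than $Kk_j$. Call a leaf \emph{light} if neither it nor any ancestor is heavy.

Maximal heavy rooms have disjoint intervals, so at most $\Omega/K$ leaves are not light. Averaging over the $k_J\ge T$ leaves gives
\[
\Pp(\hat x\text{ solves }\phi)\le\frac{\E\Omega}{KT}+\max_v\Pp(\hat x\text{ solves }\phi\text{ and }v\text{ is light}).
\]
Fix a leaf $v=v_1$ with ancestors $v_2,\dots,v_J$. Modify the procedure so that it stops without output just before any query that would make some $v_j$ heavy. It suffices to show that the modified procedure solves $\phi$ with probability at most $1/10$.

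\textbf{Step 2: a reference experiment.}
Let $t_v$ be the time at which the only move of $v$ begins. Call a secret \emph{late} if the move that uses it begins at or after $t_v$, and \emph{early} otherwise.

In the reference experiment, queries with $t\le t_v$ are answered as before. For queries with $t>t_v$, the vectors $a_j$ are computed after deleting all wells except the terraces of $v_1,\dots,v_J$. The centers of these terraces depend only on early secrets. Consequently, in the reference experiment the late secrets are independent of the early secrets, the seed and the whole transcript.

\textbf{Step 3: deleted wells are rarely hit.}
A ball of radius $\varrho<1$ meets the unit sphere of $\R^{m-1}$ inside a cap of angular radius $\arcsin\varrho$. This cap has normalized measure at most $\varrho^{m-2}$.

Fix $(t,y)$ with $t>t_v$, and let $j$ be the least level such that $t$ lies in the interval of $v_j$. All wells deleted at time $t$ have width at most $s_j$. Suppose that $j\ge2$, so that $t$ comes after the end of $v_{j-1}$. There are three cases.
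\begin{itemize}
\item The room $v_j$ is in a move. The deleted well is supported in a ball of radius $s_{j-1}$ around $(1-\alpha)o'+\alpha(o+z_i)$. Here $z_i$ is late, and so is the last secret of the preceding child, which determines its exit $o'$. These two secrets have radii $s_{j+1}$ and $s_j$, and one of them has coefficient at least $1/2$.
\item A later child of $v_j$ is running. The deleted wells are supported in a ball of radius $3s_j$ around $o+z_i$, where $z_i$ is late and has radius $s_{j+1}$.
\item The room $v_j$ is in phase 4 or 5, or $j=J$ and $t\ge R$. The deleted wells are supported in a ball of radius $s_j$ around the exit of $v_j$, which uses a late secret of radius $s_{j+1}$.
\end{itemize}
In each case, condition on all secrets but the indicated one and apply the cap bound. Given the early secrets, $y$ lies in the support of a deleted well with probability at most
\[
\pi_j:=(3s_{j-1}/s_j)^{m-2}\le s_{j-1}^{-5.9q},
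\]
by \eqref{eq:scales} and $m-2\ge59q$. For $j=1$ we use the trivial bound $\pi_1=1$.

\textbf{Step 4: comparison of the experiments.}
Let $\Pp_{\rm ref}$ and $\Pp_{\rm true}$ be the joint laws of the secrets, the seed and the transcript in the two experiments. By the chain rule, their divergence is the sum of the divergences of the single rounds, in expectation under $\Pp_{\rm ref}$.

A query with $t\le t_v$ contributes nothing, and neither does a query that misses the deleted wells. A well of width $w$ has gradient at most $Cw$. So by \eqref{eq:channel}, any other query contributes at most $C\omega s_j^{3q+2}$, with $j$ as in Step 3. Queries in the interval of $v_j$ have total weight at most $Kk_j$. The independence in Step 2 therefore gives
\[
\KL(\Pp_{\rm ref}\|\Pp_{\rm true})\le CK\sum_{j=1}^Jk_js_j^{3q+2}\pi_j\le CK\Bigl(s_1^{3q+2}+\sum_{j\ge2}s_{j-1}^{-0.4q}\Bigr).
\]
The last step uses $k_j\le s_{j-1}^q$ and $s_j^{3q+2}\le s_{j-1}^{4.5q}$. Choose $K$, depending only on $p$, so that this bound is at most $1/200$. By Pinsker's inequality, the two laws are within $1/20$ in total variation.

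By Lemma \ref{lem:geometry}(c), solving $\phi$ requires $\|\hat y-e_*\|\le s_J$. The secret that determines $e_*$ is late. So under $\Pp_{\rm ref}$ this event has probability at most $(s_J/s_{J+1})^{m-2}<1/20$.
\end{proof}

\section{Missing Proofs for the Lower Bounds}\label{app:lower}
\subsection{Orthogonal Sums}
We may assume that $x_0=0$. Let $U_1,\dots,U_M\in\R^{d\times m}$ have orthonormal columns and mutually orthogonal ranges, which we call \emph{blocks}. Suppose that $\sum_iL_iU_iU_i^\top\preceq\LL$ with all $L_i>0$. Given $w_i>0$ with $\sum_iw_i=1$, put
\[
\epsilon_i=2C_0\sqrt{w_i}\,\epsilon,\qquad T_i=\frac{L_i\Delta_0}{4C_0^4\epsilon^2}.
\]
We take $\epsilon^2\le\Delta_0\min_iL_i/(4C_0^4)$, so that all $T_i\ge1$. Let $\phi_i$ be independent functions from Appendix \ref{app:maze} with parameters $T_i$, and define
\[
F(x)=\sum_i\frac{C_0\epsilon_i^2}{L_i}\,\phi_i(x^i),\qquad x^i=\frac{L_i}{C_0\epsilon_i}U_i^\top x .
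\]
Then $\nabla F(x)=\sum_i\epsilon_iU_i\nabla\phi_i(x^i)$. By Lemma \ref{lem:geometry}(b), $F$ satisfies Assumption \ref{ass:smooth}.

We have $\|\nabla F(\hat x)\|^2\ge4\epsilon^2\sum_{i\text{ unsolved}}w_i$. So if $\|\nabla F(\hat x)\|\le\epsilon$, the solved blocks have total $w$-mass at least $3/4$. An algorithm that succeeds with probability $1/2$ on every instance must therefore satisfy $\sum_iw_i\Pp(\hat x^i\text{ solves }\phi_i)\ge3/8$.

Suppose that the oracle satisfies \eqref{eq:channel} for each block $i$, with total weight $\Omega_i$, when the other functions are treated as part of the seed. Then Lemma \ref{lem:information} gives $\sum_iw_i\E\Omega_i/T_i\ge c_p$, that is,
\begin{equation}\label{eq:master}
\sum_i\frac{w_i}{L_i}\,\E\Omega_i\ge c_p\frac{\Delta_0}{\epsilon^2}.
\end{equation}

To find the weights we use one observation. Let $\zeta$ be standard Gaussian in $(\R^m)^M$, and let $B$ be a linear map of rank at most $r$. Let $\Pi$ be the orthogonal projection onto the row space of $B$, and let $\tau_i$ be the norm of its $i$-th diagonal block. If $\mu$ and $\mu'$ differ only in block $i$, the laws of $B(\mu+\zeta)$ and $B(\mu'+\zeta)$ have divergence
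\begin{equation}\label{eq:share}
\tfrac12\|\Pi(\mu-\mu')\|^2\le\tfrac12\tau_i\|\mu-\mu'\|^2 .
\end{equation}
Moreover $\tau_i\le1$ and $\sum_i\tau_i\le\tr\Pi\le r$. Let $N^{(i)}$ be the expected sum of $\tau_i$ over the $N$ rounds. Then
\begin{equation}\label{eq:budget}
N^{(i)}\le N,\qquad \sum_iN^{(i)}\le rN .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}
Here $q=2$ and $m=120$.

\paragraph{Step 1: a bound for given blocks.}
Suppose in addition that $\sum_i\sigma_i^2U_iU_i^\top\preceq\Sigma$ with all $\sigma_i>0$, and put $\gamma_i=\sqrt{L_i}\,\sigma_i$. Let $f(x,\xi)=F(x)+\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,\Sigma)$. The answer to a query $(x,P)$ has the law of
\[
P^\top\sum_i\sigma_iU_i\Bigl(\frac{\epsilon_i}{\sigma_i}\nabla\phi_i(x^i)+\zeta_i\Bigr)
\]
plus independent Gaussian noise, and this extra noise cannot increase divergences.

By the Cauchy--Schwarz inequality, $\|\sum_j(a_j-a_j')\|^2\le\sum_js_j^6\|a_j-a_j'\|^2$. So \eqref{eq:share} gives \eqref{eq:channel} with $\omega=\tau_i\epsilon_i^2/\sigma_i^2$, and \eqref{eq:master} becomes
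\[
\sum_i\frac{w_i^2}{\gamma_i^2}N^{(i)}\ge c\,\frac{\Delta_0}{\epsilon^4}.
\]
By \eqref{eq:budget}, the left side is at most $rN/(\sum_i\gamma_i)^2$ if $w_i\propto\gamma_i$. It is at most $N/\sum_i\gamma_i^2$ if $w_i\propto\gamma_i^2$. Combining the two choices,
\begin{equation}\label{eq:blockbound}
N_r(\epsilon)\ge c\,\frac{\Delta_0}{\epsilon^4}\Bigl(\sum_i\gamma_i^2+\frac1r\Bigl(\sum_i\gamma_i\Bigr)^2\Bigr)\ge c'\,\frac{\Delta_0}{\epsilon^4}\,\Psi_r\Bigl(\sum_i\gamma_iU_iU_i^\top\Bigr).
\end{equation}

\paragraph{Step 2: choosing the blocks.}
The function $|X|=\Psi_r(X)^{1/2}$ is a norm on symmetric matrices, and it is monotone on the positive semidefinite cone. Put $X_h=\sqrt h\,\Sigma_h$. By \eqref{eq:bands}, $|\sum_hX_h|\ge|\G|/\sqrt2$ and $\|X_h\|\le\|\G\|$.

For each band, sort the nonzero eigenvalues of $\Sigma_h$ in decreasing order and cut them into consecutive groups of $120$, discarding an incomplete last group. For a group $i$, let $U_i$ contain its eigenvectors, let $\sigma_i^2$ be its smallest eigenvalue, and put $L_i=h\sigma_i^2$. Then $\gamma_i=\sqrt h\,\sigma_i^2$.

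Let $X_h'=\sum_i\gamma_iU_iU_i^\top$, summed over the groups of this band. The matrix $X_h-X_h'$ is positive semidefinite, and by telescoping its trace is at most $120\|X_h\|$. Hence $|X_h-X_h'|\le170\|\G\|$. Condition \eqref{eq:spread} now gives
\[
\Bigl|\sum_hX_h'\Bigr|\ge\frac{|\G|}{\sqrt2}-170\,n\|\G\|\ge\frac{|\G|}2 .
\]
If $\LL$ and $\Sigma$ commute, the ranges of the $\Sigma_h$ are mutually orthogonal. We then apply \eqref{eq:blockbound} to the groups of all bands together. In general, some band has $|X_h'|\ge|\G|/(2n)$, and we apply \eqref{eq:blockbound} to the groups of that band. In both cases the required inequalities $\sum_iL_iU_iU_i^\top\preceq\LL$ and $\sum_i\sigma_i^2U_iU_i^\top\preceq\Sigma$ follow from \eqref{eq:bands}. \qed

\subsection{Proof of Theorem \ref{thm:heavy}}
\paragraph{Step 1: the oracle.}
Let $\rho\in(0,1]$ and $\rho_j=\min\{1,\rho s_j^{2q}\}$. A sample $\xi$ consists of independent variables $\iota_j\sim\mathrm{Bernoulli}(\rho_j)$ and $\zeta_{ij}\sim\mathcal N(0,I_m)$, for $j$ up to the largest root level. Wells of a width that does not occur in $\phi_i$ are taken to be zero. Define $f(x,\xi)$ by the formula for $F$, with each term $\Phi_i^{(j)}(x^i)$ replaced by
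\[
\frac{\iota_j}{\rho_j}\Bigl(\Phi_i^{(j)}(x^i)+\frac{\langle\zeta_{ij},x^i\rangle}{s_j}\Bigr).
\]
By Lemma \ref{lem:geometry}(a), $f(\cdot,\xi)$ is continuously differentiable. It has mean $F$, and its gradient is unbiased.

We have $\|\iota_j/\rho_j\|_{L^p}=\rho_j^{-1/q}\le\rho^{-1/q}$. Also $\|\iota_j/\rho_j-1\|_{L^p}\le2\rho^{-1/q}s_j^{-2}$, since the left side vanishes when $\rho_j=1$. Using $\sum_i\epsilon_i^2=4C_0^2\epsilon^2$ and Minkowski's inequality over $j$,
\[
\|\nu(x,\xi)\|_{L^p}\le2C_0\epsilon\,\rho^{-1/q}\sum_j\frac{2C_0+\sqrt m}{s_j}\le C_p\,\epsilon\,\rho^{-1/q}.
\]
Choose $\rho=(C_p\epsilon/\sigma)^q$, which is at most $1$ for $\epsilon\le\sigma/C_p$. Then Assumption \ref{ass:pbcm} holds.

\paragraph{Step 2: the weights.}
Divergences can only increase if we reveal all $\iota_j$ and, for each $j$ with $\iota_j=1$, the vector
\[
P^\top\sum_i\epsilon_iU_i\bigl(s_j\nabla\Phi_i^{(j)}(x^i)+\zeta_{ij}\bigr).
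\]
The linear map applied here is the same for all $j$. By \eqref{eq:share}, the divergence for block $i$ is at most $\frac12\tau_i\sum_j\rho_js_j^2\|a_j-a_j'\|^2$. Since $2q+2\le3q$, condition \eqref{eq:channel} holds with $\omega=\rho\tau_i$. Thus \eqref{eq:master} becomes
\[
\sum_i\frac{w_i}{L_i}N^{(i)}\ge c_p\frac{\Delta_0\sigma^q}{\epsilon^{q+2}}.
\]

\paragraph{Step 3: the blocks.}
Let $U_i$ contain the eigenvectors of $\LL$ with indices $(i-1)m+1,\dots,im$, and put $L_i=\lambda_{im}$. Using the first block alone gives $N\ge c_p\lambda_m\Delta_0\sigma^q\epsilon^{-q-2}$. Using all $\lfloor d/m\rfloor$ blocks with $w_i\propto L_i$ gives, by \eqref{eq:budget},
\[
rN\ge c_p\frac{\Delta_0\sigma^q}{\epsilon^{q+2}}\sum_iL_i .
\]
Since $\sum_i\lambda_{im}\ge\frac1m\sum_{l\ge m}\lambda_l$, the theorem follows. \qed

\section{Missing Proofs for Anisotropic Heavy-Tailed Noise}\label{app:weighted}
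We prove Theorem \ref{thm:weighted}. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\M$, so that those of $\G_\theta$ are $\mu_l^\theta$. Note that $(h^\theta s^2)^{1/\theta}=hs^{q+2}$ for $h,s>0$.

\paragraph{Upper bound.}
For each band, choose orthonormal eigenvectors for the nonzero eigenvalues of $\Sigma_h$. There are $d$ vectors in total. They form an invertible matrix $V$, because $\sum_h\Sigma_h=\Sigma$. Within each band, sort the eigenvalues in decreasing order and form groups from the index ranges $[k,2k)$, for $k=1,2,4,\dots$. There are at most $\Lambda$ groups.

For a group $b$ with parameters $(h,k)$, let $\sigma_b^2$ be its largest eigenvalue. Let $V_b$ and $W_b$ be its columns in $V$ and $V^{-\top}$, and put $t_b=2kh\sigma_b^2$. By \eqref{eq:bands},
\[
W_b^\top\Sigma W_b\preceq\sigma_b^2I,\qquad \tr(W_b^\top\LL W_b)\le t_b,\qquad t_b\sigma_b^q\le2k\mu_k\le2\tr\M .
\]
The last estimate uses $h^\theta\Sigma_h\preceq\G_\theta$. Since $\sum_bV_bW_b^\top=I_d$ and each $V_b$ has orthonormal columns, $\|\nabla F\|\le\sum_b\|W_b^\top\nabla F\|$.

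Put $t=\sum_bt_b$, $\epsilon'=\epsilon/(32\Lambda)$ and $\bar B_b=\lceil(2\sigma_b/\epsilon')^q\rceil$. In each iteration, choose a group $b$ with probability $t_b/t$ and draw $u=W_bz$ with $z$ standard Gaussian. Query $\langle u,g\rangle$, where $g$ is the mean of $\bar B_b$ fresh stochastic gradients at $x$, and set
\[
x^+=x-\frac{\epsilon'}{t_b}\sign(\langle u,g\rangle)\,u .
\]
This is a Gaussian RS-NSGD step with $r=1$ in the coordinates of group $b$.

As in \cite{huebler,omiya}, we use two standard inequalities. The mean of $\bar B$ independent centered vectors with $p$-th moment at most $s^p$ has expected norm at most $2s\bar B^{-1/q}$. For vectors $v$ and $v'\ne0$, we have $\langle v,v'\rangle/\|v'\|\ge\|v\|-2\|v-v'\|$; this also holds for $v'=0$ if the left side is read as $0$.

The first inequality gives $\E\|W_b^\top(g-\nabla F(x))\|\le\epsilon'$. Also $\E[\sign(\langle z,v'\rangle)z]=\sqrt{2/\pi}\,v'/\|v'\|$. Smoothness now yields
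\[
\E F(x^+)-F(x)\le-\frac{\epsilon'}t\sum_b\Bigl(\sqrt{2/\pi}\,\|W_b^\top\nabla F(x)\|-\tfrac52\epsilon'\Bigr)\le-\frac{\epsilon'}t\Bigl(\frac34\|\nabla F(x)\|-\frac{3\epsilon}{32}\Bigr).
\]
After $T=\lceil11\Delta_0t/(\epsilon\epsilon')\rceil$ iterations, a uniformly chosen iterate has $\E\|\nabla F(\hat x)\|\le\epsilon/4$. For small $\epsilon$, the expected number of samples is
\[
\frac Tt\sum_bt_b\bar B_b\le C_p\frac{\Delta_0}{\epsilon(\epsilon')^{q+1}}\sum_bt_b\sigma_b^q\le C_p\Lambda^{q+2}\frac{\Delta_0\tr\M}{\epsilon^{q+2}}.
\]
Stop the run if it exceeds four times this number. By Markov's inequality, the total failure probability is at most $1/4+1/4$.

\paragraph{Lower bound.}
Since $\sum_{l\le d}1/l\le1+\log_2d$, some index $l$ has $l\mu_l\ge\tr\M/(1+\log_2d)$. The assumption on $\reff(\M)$ implies $l\ge2mn$. Put $k=\lceil l/n\rceil\ge2m$.

By Weyl's inequality, the $l$-th eigenvalue of a sum of $n$ symmetric matrices is at most the sum of their $k$-th eigenvalues. By \eqref{eq:bands}, there is then a band $h$ for which the $k$-th eigenvalue $\sigma^2$ of $\Sigma_h$ satisfies $2^\theta nh^\theta\sigma^2\ge\mu_l^\theta$. Therefore
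\[
k\,h\sigma^{q+2}\ge\frac{l\mu_l}{2n^{2+q/2}}\ge\frac{\tr\M}{2\Lambda^{q+2}}.
\]
Let $U\in\R^{d\times k}$ contain the top $k$ eigenvectors of $\Sigma_h$. Then $\LL\succeq h\sigma^2UU^\top$ and $\Sigma\succeq\sigma^2UU^\top$. The second inequality gives $\|\Sigma^{-1/2}U\|\le1/\sigma$.

Take any instance on $\R^k$ with smoothness matrix $h\sigma^2I_k$ and $p$-th noise moment at most $\sigma^p$. Composing it with $U^\top$ gives an instance of our class with the same gradient norms. Each directional query to the new instance is one directional query to the original. Theorem \ref{thm:heavy}, applied in dimension $k\ge2m$ with $r=1$, gives
\[
N_1(\epsilon)\ge c_p\,k\,h\sigma^{q+2}\,\frac{\Delta_0}{\epsilon^{q+2}},
\]
which proves the claim. \qed

\end{document}
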